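# Peeling Dominant Sets from Random Starts Is P-Hard under Quasi-Polynomial Reductions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether the peeling strategy of Dominant Set Clustering can be parallelized. For 0/1 similarities in which every object has a twin, dominant sets are maximal cliques, and each one can be found in NC. We prove that peeling from uniformly random starts is nevertheless P-hard under randomized quasi-polynomial reductions, even if the algorithm may return *any* dominant set containing each start. If the starts may be chosen freely from a given set, the reduction is deterministic, so that problem is not in NC unless PSPACE = EXP. The corresponding results follow for first-fit coloring in a random order and for greedy list coloring in an order of the algorithm's choice. In contrast, graphs with $N$ vertices and clique number $N^{o(1)}$ can be peeled from freely chosen starts in depth $N^{o(1)}$ with polynomial work.

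## 1 Introduction

Many clustering methods extract one cluster, delete it, and continue with the remaining objects. Dominant Set Clustering (DSC) [1] is a prominent example, in which each cluster is the support of a strict local maximizer of a quadratic form over the simplex. Johnell and Chehreghani [2] accelerate the extraction with Frank-Wolfe algorithms. They describe the outer peeling loop as inherently sequential, and they try to parallelize it by optimizing from several sampled objects at once. A MapReduce scheme with many starts is developed in [3]. We know of no result that decides whether peeling from random starts can be parallelized.

Earlier work suggests that it can. One maximal clique can be found in NC [4, 5]. The lexicographically first maximal clique is P-complete [6], but this hardness disappears when the order is random [7]. For the same reason, pivot-based correlation clustering from random starts needs only polylogarithmically many rounds [8]. Some problems, such as unweighted local max-cut, are P-complete even when any solution is accepted [9]. There, wrong choices must be undone. In peeling, every partial solution extends to a complete one.

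In this paper, we show that neither random starts nor a free choice of clusters removes the obstacle. We turn a Boolean circuit into a graph of quasi-polynomial size in which almost all vertices are marked as anchors. Every peeling whose clusters contain anchors reveals the output of the circuit (Theorem 1). The result therefore applies to every optimizer that keeps its start, under every tie-breaking rule. We also give parallel algorithms for graphs with small cliques (Theorem 2). They show that no reduction with cliques of polylogarithmic size can prove Theorem 1, unless P can already be parallelized.

The proof uses sum-check recursions [10, 11], the low-degree test of Arora and Sudan [12], and the correspondence between proofs and cliques [13]. Its algebraic part is close in spirit to the incremental PCPs of Naor, Paneth and Rothblum [14]. The new step is a graph in which maximality alone forces the algorithm to write down such a proof.

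The result also reaches beyond DSC. List coloring with lists longer than the degrees is in NC, by Luby's reduction to maximal independent set [5]. We show that, unless PSPACE = EXP, this fails once the coloring must be greedy for *some* order of the vertices.

## 2 Dominant Set Clustering

Let $\mathbf A$ be a symmetric nonnegative matrix with zero diagonal. By a *dominant set* we mean the support of a strict local maximizer of

$$f(\mathbf x)=\mathbf x^T\mathbf A\mathbf x,\qquad \mathbf x\ge 0,\quad \textstyle\sum_i x_i=1. \tag{1}$$

DSC finds a dominant set, removes it, and repeats until it has $K$ clusters.

We only use adjacency matrices. The *doubling* of a graph replaces each vertex by two adjacent twins. The following variant of the Motzkin-Straus correspondence [15] shows that doubling removes all degeneracy. All proofs are in the appendix.

**Lemma 1.** *In a doubled graph, the local maximizers of (1) are the uniform distributions on the maximal cliques, and all of them are strict. Frank-Wolfe with exact line search, started at an object, returns one whose support contains that object.*

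The maximal cliques of a doubling are the doublings of maximal cliques, so we can work with the underlying graph.

**Definition 1.** A *$K$-peeling* of a graph $G$ is a sequence $C_1,\dots,C_K$ in which $C_i$ is a maximal clique of $G-(C_1\cup\dots\cup C_{i-1})$.

- It *follows* an ordering of the vertices if each $C_i$ contains the first vertex that is still unclustered.
- It is *anchored* in a set $Q$ if each $C_i$ meets $Q$.

Following a uniformly random ordering is the same as drawing each start uniformly from the unclustered objects. Anchoring, which is the condition used for constrained dominant sets [16], lets the algorithm choose the starts and their order. In the problem *Anchored Peeling*, we are given $G$, an independent set $Q$ and $K\le|Q|$, and we must output any $K$-peeling anchored in $Q$.

A *fast parallel algorithm* is a family of bounded fan-in circuits of polylogarithmic depth, constructible in polylogarithmic space. Quasi-polynomial size is allowed, so this includes NC and, with random bits, RNC. Deterministic fast parallel algorithms decide exactly the class polyL of problems solvable in polylogarithmic space [17].

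We reduce from the value problem for NAND circuits, which is P-complete [18]. A circuit has gates $0,\dots,n-1$ with values $w_0=1$ and $w_g=1-w_{g'}w_{g''}$, where $g',g''<g$. Its output is $w_{n-1}$. By padding, we assume that $n$ is a sufficiently large power of two.

## 3 Sound Derivation Systems

A peeling algorithm may select any clique. In a direct simulation of a circuit, it could therefore act on intermediate values that it has never computed. We first need inference rules that remain sound under false assumptions.

A *derivation system* consists of the following.

- A set $\Sigma$ of *statements*, divided into levels $0,\dots,\ell$. We write $\sigma=|\Sigma|$.
- A subset $T\subseteq\Sigma$ of *true* statements.
- A set $\Omega$ of *tests*. Each test $\omega$ has a collection of *rules* $X\to s$, with premises $X\subseteq\Sigma$ and conclusion $s\in\Sigma$.

**Lemma 2.** *Every circuit with $n$ gates has a derivation system with $\ell=O(n\log n)$ and $n^2|T|\le\sigma\le2^{\operatorname{polylog}n}$, and a statement $s^*$ that is true exactly when the output is 1, such that the following hold.*

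*(a) For every test $\omega$ and true statement $s$, some rule $X\to s$ of $\omega$ has only true premises of lower level than $s$.*

*(b) Let $U\subseteq\Sigma$ be any set with $|U|\le\sqrt n\,|T|$. At most a fraction $\sigma^{-2}$ of the tests have a rule $X\to s$ with $X\subseteq U$ and $s$ false.*

*(c) Statements, tests and rules have names of $\operatorname{polylog}n$ bits. Given the circuit, polylogarithmic space suffices to compute $s^*$, to recognize the rules of a test, and to list their premises and conclusions.*

The set $U$ in (b) may be much larger than $T$ and may contain contradictory statements. Part (c) does not require us to recognize the true statements.

## 4 Derivation Systems for Dominant Set Clustering

A maximal clique must contain a vertex once everything incompatible with that vertex has been removed. This suggests making a conclusion incompatible with its premises. However, incompatibility is symmetric, so each premise would also be blocked by its conclusions. We resolve this by letting one vertex stand for many statements, and letting the anchor decide which rule it applies.

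**Groups and Roles.** Encode the statements as distinct vectors in $\mathbb F_2^\lambda$, where $\lambda=\lceil\log_2\sigma\rceil$. Let $t=3\lambda$, and let $h$ be the power of two with $2t|T|\le h<4t|T|$. The number $|T|$ is explicit in the proof of Lemma 2.

A *group* consists of a test $\omega$ and $t$ affine maps $\mathbb F_2^\lambda\to\mathbb F_2^{\log_2h}$. Its *label set* $S$ consists of the statements on which at least one of the maps vanishes. Let $\Gamma$ be the set of all groups. A group is *false* if $S\cap T=\emptyset$. Otherwise it is *true*, and its level is the lowest level in $S\cap T$.

A *role* of the group is a rule $X\to s$ of $\omega$ with $s\in S$ and $X\cap S=\emptyset$. Two roles with premises $X,X'$, belonging to groups with label sets $S,S'$, *clash* if

$$X\cap S'\ne\emptyset\quad\text{and}\quad X'\cap S\ne\emptyset .$$

**Lemma 3.**

*(a) Every true group has a role that clashes only with roles of true groups of lower level.*

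*(b) If distinct false groups are given pairwise non-clashing roles, then there are at most $2\sigma^{-2}|\Gamma|$ of them.*

*(c) If $s^*$ is false, then at least $|\Gamma|/(2h)$ false groups have $s^*$ in their label set.*

**Vertices.** Choose a prime $\rho=2^{\operatorname{polylog}n}$ with $\rho\ge\sigma$, large enough that both the groups and the rules can be identified with distinct elements of $\mathbb F_\rho$. Let $\mathbb E$ be the extension of $\mathbb F_\rho$ of degree 13.

The set $Q$ of *anchors* consists of the polynomials over $\mathbb E$ of degree less than 15. A *replica* is a pair $(\xi,\Phi)$, where $\xi\in\mathbb E$ and $\Phi:\mathbb E\to\mathbb F_\rho^2$ is affine over $\mathbb F_\rho$. The *context* of an anchor $a$ in this replica is $\Phi(a(\xi))\in\mathbb F_\rho^2$.

For every replica, group $\gamma$ and point $c\in\mathbb F_\rho^2$, we create a *cell* of $\rho^3$ vertices. A group thus has $\rho^5$ vertices in each replica. The vertices of the cell *play the role $u$ in context $b$* if $u$ is a role of $\gamma$ and

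$$c=b+(u,u\gamma).$$

A vertex plays at most one role in each context. Its contexts lie on a line of slope $\gamma$. Hence two vertices of different groups have at most one context in which both play a role.

**Edges.** The graph $G$ has the following adjacencies.

1. Two anchors are never adjacent.
2. An anchor is adjacent to a vertex of a replica exactly when that vertex plays a role in the anchor's context in that replica.
3. Vertices of different replicas are adjacent.
4. Within a replica, vertices of the same group are not adjacent. Vertices of different groups are adjacent unless they play clashing roles in a common context.

Finally, set

$$r=(\ell+1)\big(\lfloor5\log_2\rho\rfloor+1\big),\qquad K=2r\rho^5 .$$

The *target set* of a replica consists of its vertices in the groups whose label set contains $s^*$.

## 5 Analysis of Parallel Complexity

Divide an anchored $K$-peeling into $r$ *rounds* of $2\rho^5$ consecutive clusters. Each cluster has exactly one anchor. A replica is *fair* if, in every round, every $b\in\mathbb F_\rho^2$ is the context of at least $\rho^3$ of that round's anchors.

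**Lemma 4.** *Every $K$-peeling of $G$ anchored in $Q$ has a fair replica. In a fair replica, it covers all vertices of all true groups.*

By Lemma 3(b), the peeling is too short to cover more than a small part of the false groups. Together these facts give the main result.

**Theorem 1.** *From a circuit with $n$ gates, one can compute in polylogarithmic space a graph $G=(V,E)$ with $N\le2^{\operatorname{polylog}n}$ vertices, an independent set $Q$, an integer $K$ and a family of target sets, such that:*

*(a) $K\le N^{1/4}$ and $|V\setminus Q|\le N^{1/4}$.*

*(b) For every $K$-peeling of $G$ anchored in $Q$, the circuit outputs 1 if and only if the clusters cover one of the target sets.*

In *Greedy List Coloring*, each vertex has a list of integer colors that is longer than its degree. We must find a proper coloring from the lists in which no vertex can switch to a smaller color of its list. These are exactly the colorings that first-fit produces under some ordering.

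**Corollary 1.** *Each of Anchored Peeling and Greedy List Coloring has a deterministic fast parallel algorithm if and only if $\mathrm P\subseteq\mathrm{polyL}$. In particular, neither is in NC unless $\mathrm{PSPACE}=\mathrm{EXP}$.*

**Corollary 2.** *Suppose that a randomized fast parallel algorithm performs one of the following tasks with probability at least $2/3$ on every input graph, over its coins and a uniformly random ordering of the vertices.*

*(a) Given a doubled graph, find any complete dominant set clustering that follows the ordering.*

*(b) Given a graph, find its first-fit coloring under the ordering.*

*Then every problem in P has a bounded-error randomized fast parallel algorithm.*

The instances in Corollary 2(a) have no ties, in the sense that all local maximizers are strict. If ties are allowed, two extra objects remove the condition on the starts.

**Corollary 3.** *There is a family of 0/1 similarity matrices on which each of the first $K$ peeling steps can be done in NC, but on which no deterministic fast parallel algorithm finds any $K$ successive dominant sets, unless $\mathrm P\subseteq\mathrm{polyL}$.*

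**Small Clusters.** The hard instances have large cliques. The next result shows that this is necessary.

**Theorem 2.** *Let $G$ have $N$ vertices and clique number at most a given $\kappa\ge2$. Anchored Peeling, and complete peeling with unrestricted starts, can both be solved deterministically*

*(a) in depth $(\kappa\log N)^{O(1)}$ with $N^{O(\kappa)}$ work, and*

*(b) in depth $2^{O(\sqrt{\log N\log\kappa})}$ with $N^{O(1)}$ work.*

## 6 Conclusion

We showed that peeling from random starts cannot be done in polylogarithmic depth unless all of P can, with randomization. This holds even though each cluster is easy to find and may be chosen freely. Small clusters allow a large speedup when the algorithm chooses the starts.

The hardness results concern exact dominant sets in the worst case, and they leave two questions open. Our reduction has quasi-polynomial size, so it gives no depth lower bound of the form $N^{\Omega(1)}$. It also does not cover peeling of maximal cliques with no condition on the starts, which is Grundy coloring without lists.

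## Appendix - Proofs

### Proof of Lemma 1

At a local maximizer, $(\mathbf A\mathbf x)_i\le f(\mathbf x)$ for all $i$, with equality on the support. Twins $i,i'$ satisfy $(\mathbf A\mathbf x)_{i'}-(\mathbf A\mathbf x)_i=x_i-x_{i'}$, so they have equal weights.

Suppose that the support contains non-adjacent $i$ and $j$. Then $\mathbf d=\mathbf e_i+\mathbf e_{i'}-\mathbf e_j-\mathbf e_{j'}$ is a feasible direction with $\mathbf d^T\mathbf A\mathbf x=0$ and $\mathbf d^T\mathbf A\mathbf d=4$, a contradiction. So the support is a clique $C$. Since $(\mathbf A\mathbf x)_i=1-x_i$ on $C$, the weights are uniform. A common neighbor of $C$ would have payoff $1>f(\mathbf x)$, so $C$ is maximal.

Conversely, let $\mathbf x$ be uniform on a maximal clique $C$. Every outside object misses a pair of twins in $C$, so its payoff is at most $1-2/|C|<f(\mathbf x)$. On the face of $C$, the function $f=1-\|\mathbf x\|^2$ is strictly concave. Hence $\mathbf x$ is a strict local maximizer.

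At the uniform distribution on a $k$-clique, only common neighbors have payoff above $f=1-1/k$. The optimal step toward one has length $1/(k+1)$ and gives the uniform distribution on a $(k+1)$-clique. Frank-Wolfe therefore grows its start into a maximal clique. ∎

### Proof of Lemma 2

Let $\mu=\log_2n$, $m=3\mu$, $d=5\mu$, $p=2\mu+2$ and $\ell=(n-1)p$. Let $\mathbb F=\mathbb F_q$ for a prime $q\in[n^{c_0},2n^{c_0}]$, where $c_0$ is a sufficiently large absolute constant. Degree means total degree. We repeatedly use that a nonzero polynomial of degree $D$ vanishes on at most a fraction $D/q$ of its domain.

*Step 1: a recursion for the circuit.* Identify the gates with $\{0,1\}^\mu$, and let $\chi_g$ be the multilinear polynomial that is 1 at $g$ and 0 at all other gates. Write points of $\mathbb F^m$ as $z=(x,y,y')$ with $x,y,y'\in\mathbb F^\mu$. For $y\in\mathbb F^\mu$, abbreviate $F(y,0,0)$ to $F(y)$. Set

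$$F_0(z)=\chi_0(x). \tag{2}$$

For $\tau=1,\dots,n-1$ and $e=(\tau-1)p$, define

$$F_{e+1}(z)=F_e(y)F_e(y')\sum_{g=1}^{\tau}\chi_g(x)\chi_{g'}(y)\chi_{g''}(y'), \tag{3}$$

$$F_{e+1+j}(z)=F_{e+j}(z)\big|_{z_{\mu+j}=0}+F_{e+j}(z)\big|_{z_{\mu+j}=1}\qquad(1\le j\le2\mu), \tag{4}$$

$$F_{e+p}(z)=\sum_{g=0}^{\tau}\chi_g(x)-F_{e+p-1}(z). \tag{5}$$

The equations (4) sum over all Boolean $y$ and $y'$. Hence any functions that satisfy (3)–(5) also satisfy

$$F_{e+p}(z)=\chi_0(x)+\sum_{g=1}^{\tau}\chi_g(x)\big(1-F_e(g')F_e(g'')\big). \tag{6}$$

By induction, $F_{\tau p}(z)=\sum_{g\le\tau}w_g\chi_g(x)$. It follows that every $F_i$ has degree at most $d$, and that

$$F_e(z)=F_{e+p}(z)-\chi_\tau(x)F_{e+p}(\tau). \tag{7}$$

The statements of level $i$ are the triples $(i,z,v)$ with $z\in\mathbb F^m$ and $v\in\mathbb F$. Such a statement is true if $F_i(z)=v$. Thus $|T|=(\ell+1)q^m$ and $\sigma=q|T|$. Let $s^*=(\ell,(n-1,0,0),1)$.

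*Step 2: short windows certify themselves.* For $1\le i\le\ell$, let

$$I_i=\{j:\max(0,i-2p)\le j<i\}.$$

Let $\mathcal E_i$ consist of those equations (2)–(5) and (7) that involve only indices in $I_i$, read as equations in unknown functions $H_j$. We claim that every solution has $H_{i-1}=F_{i-1}$.

This is immediate if $0\in I_i$. Otherwise $I_i$ has $2p$ consecutive elements, so it contains a full block $e,\dots,e+p$ with $e=(\tau-1)p$. Equation (7) gives $H_e(g)=H_{e+p}(g)$ for every gate $g<\tau$. By (6) and induction on $g$, we get $H_{e+p}(g)=w_g$ for all $g\le\tau$. Then (6) gives $H_{e+p}=F_{e+p}$, and the recursion carries this equality up to index $i-1$.

The system $\mathcal E_i$ has at most $4p$ equations, each in at most two unknown functions. If these have degree at most $d$, then both sides have degree at most $3d$.

*Step 3: short lists.* We use the following form of the low-degree test [12].

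> There is an absolute constant $C$ with the following property. Let $0<\theta\le1$, $q\ge(2md/\theta)^C$ and $\varphi:\mathbb F^m\to\mathbb F$. Assign to each line a univariate polynomial of degree at most $d$. Suppose that, for a uniform line and a uniform point on it, this polynomial agrees with $\varphi$ with probability at least $\theta$. Then some polynomial of degree at most $d$ agrees with $\varphi$ on at least a fraction $(\theta/2)^C$ of $\mathbb F^m$.

We derive a list version by a standard argument. Let $B\subseteq\mathbb F^m\times\mathbb F$ with $|B|\le n^2q^m$. Put

$$\theta=\frac1{8n^4},\qquad \eta=\tfrac12(\theta/2)^C,\qquad \Lambda=\lceil2n^2/\eta\rceil .$$

These numbers do not depend on $q$, so we may assume $q\ge n\Lambda^2$. Let $\mathcal L(B)$ be the set of polynomials of degree at most $d$ whose graph meets $B$ in at least $\eta q^m$ points. Any $\Lambda$ of them would cover at least $(\Lambda\eta-\Lambda^2d/q)q^m>n^2q^m$ points of $B$. Hence $|\mathcal L(B)|<\Lambda$.

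Call a line *bad* if some polynomial of degree at most $d$ on it has its graph in $B$ but is not the restriction of a member of $\mathcal L(B)$. We claim that at most a fraction $1/n$ of the lines are bad.

Suppose otherwise. Assign such a polynomial to each bad line, and zero to the other lines. Let $B'$ be $B$ with the graphs of the members of $\mathcal L(B)$ removed. On a bad line, at most $\Lambda d\le q/4$ points of the assigned graph lie outside $B'$. Call $z$ *heavy* if $B$ has more than $4n^3$ values over $z$. At most a fraction $1/(4n)$ of the points are heavy.

If $z$ is not heavy and $B'$ has a value over $z$, choose $\varphi(z)$ uniformly among these values. Otherwise put $\varphi(z)=z_1^{d+1}$. The expected agreement of $\varphi$ with the line polynomials is at least

$$\Big(\frac3{4n}-\frac1{4n}\Big)\frac1{4n^3}=\theta .$$

So some outcome $\varphi$ agrees with a polynomial of degree at most $d$ on a fraction at least $2\eta$ of the points. But the graph of any such polynomial meets $B'$ in fewer than $\eta q^m$ points, and the polynomial agrees with $z_1^{d+1}$ on a fraction at most $(d+1)/q<\eta$. This contradiction proves the claim.

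*Step 4: the rules.* A *basic test* is a triple $\zeta,\alpha,\beta\in\mathbb F^m$ with $\beta\ne0$. Fix $i\ge1$ and $z\in\mathbb F^m$. We want to check $\mathcal E_i$ at the point $\zeta$, and then to compute $F_i(z)$ from level $i-1$.

For each $j\in I_i$, this needs at most four values of $H_j$. One is at $\zeta$, at most two appear in the equation defining level $j+1$, and one is at the gate $\tau$ in (7). Call these points $z_{j1},\dots,z_{j4}$, repeating points if necessary. Define $L_j:\mathbb F^6\to\mathbb F^m$ by

$$L_j(v)=v_1z_{j1}+\dots+v_4z_{j4}+v_5\alpha+v_6\beta .$$

A *view* for $(i,z)$ is a tuple $(P_j)_{j\in I_i}$ of polynomials of degree at most $d$ in six variables. We read the values of $P_j$ at the first four unit vectors as the four needed values of $H_j$. The view is *accepting* if these values satisfy $\mathcal E_i$ at $\zeta$. Its conclusion is the statement about $F_i(z)$ that the recursion computes from them. Its premises are

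$$\{(j,L_j(v),P_j(v)):j\in I_i,\ v\in\mathbb F^6\}.$$

A test consists of $t=3\lceil\log_2\sigma\rceil$ basic tests. A rule consists of one accepting view for each of them, all with the same conclusion. Its premises are the union of their premises. Every test also has the rules $\emptyset\to(0,z,F_0(z))$.

Taking $P_j=F_j\circ L_j$ proves (a). A rule is named by its conclusion and at most $2pt(d+1)^6$ field elements. The sums in (3) and (5) can be evaluated term by term, and the premises can be listed by running through $\mathbb F^6$. This proves (c).

*Step 5: soundness.* Let $|U|\le\sqrt n\,|T|\le n^2q^m$. Let $B_j$ be the part of $U$ at level $j$, and put $\mathcal L_j=\mathcal L(B_j)$. Fix a false statement $(i,z,v_0)$ with $i\ge1$; false statements of level 0 have no rules. Choose a basic test uniformly, and consider two events.

The first event is that, for some $j\in I_i$, more than half of the lines $v_6\mapsto L_j(v)$, indexed by $(v_1,\dots,v_5)$ with $v_5\ne0$, are bad for $B_j$. Each of these lines is uniformly distributed. By Step 3 and Markov's inequality, the event has probability at most $4p/n$.

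The second event is that some equation of $\mathcal E_i$, with its unknowns chosen from the lists $\mathcal L_j$, holds at $\zeta$ without being an identity. The lists do not depend on the test, so this has probability at most $4p\Lambda^2\cdot3d/q$.

With probability at least $1/2$, neither event occurs. In that case, take any accepting view for $(i,z)$ with premises in $U$. On each of the above lines that is not bad, $P_j$ agrees with a member of $\mathcal L_j$. Hence some $H_j\in\mathcal L_j$ satisfies $P_j=H_j\circ L_j$ on a fraction at least $1/(4\Lambda)>d/q$ of $\mathbb F^6$, and therefore everywhere. These $H_j$ satisfy $\mathcal E_i$ at $\zeta$, so they satisfy it identically. Step 2 gives $H_{i-1}=F_{i-1}$, and the conclusion of the view is true.

A uniform test therefore derives the fixed false statement from $U$ with probability at most $2^{-t}\le\sigma^{-3}$. A union bound over the statements proves (b). ∎

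### Proof of Lemma 3

(a) Let $s$ be a true statement of lowest level in the label set $S$, and take the rule $X\to s$ from Lemma 2(a). The choice of $s$ gives $X\cap S=\emptyset$, so this rule is a role. A clashing role belongs to a group whose label set meets $X$. That group is true and has lower level.

(b) The values of a uniform affine map at distinct points are uniform and pairwise independent. On a fixed set of $2h$ statements, its number of zeros has mean 2 and variance less than 2. By Chebyshev's inequality, it has no zero there with probability less than $1/2$. Hence a fixed set of $2h$ statements is missed by the label sets of fewer than $2^{-t}|\Gamma|\le\sigma^{-3}|\Gamma|$ groups.

Now give distinct false groups pairwise non-clashing roles. Let $U$ be the set of statements that are premises of at least $\sigma^{-3}|\Gamma|$ of the chosen roles. For $s\in U$, consider the groups whose chosen role has the premise $s$, and let $M_s$ be the set of statements that lie in none of their label sets. The previous paragraph gives $|M_s|<2h$.

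For distinct $s,s'\in U$, we have $s'\in M_s$ or $s\in M_{s'}$. Otherwise one chosen role has $s\in X$ and $s'\in S$, and one has $s'\in X'$ and $s\in S'$. They belong to different groups because $X\cap S=\emptyset$, and they clash. Consequently $\binom{|U|}2\le2h|U|$, and

$$|U|\le4h+1\le\sqrt n\,|T| .$$

At most $\sigma\cdot\sigma^{-3}|\Gamma|$ chosen roles have a premise outside $U$. Every other chosen role derives a false statement from $U$, since its conclusion lies in the label set of a false group. Each test occurs in equally many groups, so by Lemma 2(b) there are at most $\sigma^{-2}|\Gamma|$ such roles.

(c) In a uniform group, the first map vanishes at $s^*$ with probability $1/h$. Given this, each map vanishes at each true statement with probability $1/h$. The group is then false with probability at least $1-t|T|/h\ge1/2$. ∎

### Proof of Lemma 4

Since $r\le n\operatorname{polylog}n$, we have $8r<\sigma\le\rho$ and $K\le\rho^6$.

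*A fair replica exists.* Fix the peeling, whose $K$ anchors are distinct, and choose a replica $(\xi,\Phi)$ uniformly. The probability that two of these anchors agree at $\xi$ is at most $\binom K2\cdot14/\rho^{13}\le1/4$.

Fix a $\xi$ for which this does not happen. Over the choice of $\Phi$, the $K$ contexts are uniform and pairwise independent. The number of occurrences of a given context in a given round has mean $2\rho^3$ and variance at most $2\rho^3$. It is less than $\rho^3$ with probability at most $2/\rho^3$. Summing over the $\rho^2r$ pairs of a context and a round gives at most $2r/\rho\le1/4$. Hence some replica is fair.

*True groups are covered.* Work in a fair replica. Let $\gamma$ be a true group, and consider a round before which all true groups of lower level have been covered. Let $u$ be the role of $\gamma$ from Lemma 3(a).

Suppose that the cell of $\gamma$ at $c$ still has an unclustered vertex $o$ after this round. At least $\rho^3$ clusters of the round have the context $b=c-(u,u\gamma)$. Let $C$ be one of them. The vertex $o$ plays $u$ in context $b$, so it is adjacent to the anchor of $C$. It is also adjacent to all vertices of other replicas.

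A vertex of $C$ in this replica and in another group plays a role in context $b$. That role does not clash with $u$, because the true groups of lower level have been removed. Since $b$ is their only common context, this vertex is adjacent to $o$. As $C$ is maximal and omits $o$, it must contain a vertex of $\gamma$ in this replica.

Different cells give different contexts $b$. So if $k$ cells of $\gamma$ are nonempty after the round, then the round removed at least $k\rho^3$ vertices of $\gamma$, while at most $k\rho^3$ remain. The round therefore at least halves the number of unclustered vertices of $\gamma$. After $\lfloor5\log_2\rho\rfloor+1$ such rounds none is left. Induction over the $\ell+1$ levels completes the proof. ∎

### Proof of Theorem 1

There are $\rho^{13}\cdot\rho^{28}$ replicas and at most $\rho$ groups, so $|V\setminus Q|\le\rho^{47}$. Also $|Q|=\rho^{195}$ and $K\le\rho^6$. This proves (a) and the bound on $N$.

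All vertices have names of polylogarithmic length. The primes and the field $\mathbb E$ can be found by exhaustive search in polylogarithmic space. By Lemma 2(c), roles and clashes can be recognized by running through the statements. Adjacency and membership in a target set can therefore be decided in polylogarithmic space.

Fix an anchored $K$-peeling. If the circuit outputs 1, then $s^*$ is true, and so is every group in a target set. By Lemma 4, the target set of a fair replica is covered.

Suppose that the circuit outputs 0, and fix any replica. A cluster has at most one vertex from each group of this replica. These vertices play pairwise non-clashing roles in the context of the cluster's anchor. By Lemma 3(b), the peeling covers at most

$$K\cdot2\sigma^{-2}|\Gamma|=4r\sigma^{-2}\rho^5|\Gamma|$$

vertices of false groups in the replica. By Lemma 3(c), the target set contains at least $\rho^5|\Gamma|/(2h)$ such vertices. This number is larger, because $8r<\sigma$ and $h<4t|T|\le\sigma$. Hence no target set is covered. ∎

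### Proof of Corollary 1

Suppose that Anchored Peeling is solvable in polylogarithmic space. Compose this algorithm with Theorem 1, recomputing intermediate bits when they are needed. Since $\log N=\operatorname{polylog}n$, this evaluates circuits in polylogarithmic space. Thus $\mathrm P\subseteq\mathrm{polyL}$, and padding gives $\mathrm{EXP}=\mathrm{PSPACE}$.

For Greedy List Coloring, fix anchors $a_1,\dots,a_K$ and take the complement of $G-Q$. Give a vertex the colors $i\le K$ for which it is adjacent to $a_i$ in $G$, together with the colors $K+1,\dots,K+N$. In any solution, $a_i$ and color class $i$ form a clique of $G$. A vertex of larger color cannot extend this clique, since it could then switch to color $i$. No other anchor extends it either. The first $K$ colors therefore give an anchored peeling.

Conversely, both problems have deterministic polynomial-time algorithms. If $\mathrm P\subseteq\mathrm{polyL}$, each output bit is computable in polylogarithmic space. ∎

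### Proof of Corollary 2

For (a), order the doubling of $G$ uniformly. By Theorem 1(a), the first $2K$ objects are all copies of anchors with probability at least $1-2N^{-1/2}$. Each cluster contains at most two such copies, so the first $K$ starts lie among these objects. By Lemma 1, the first $K$ clusters give an anchored peeling of $G$.

For (b), the first-fit color classes of the complement of $G$ form a peeling of $G$ that follows the ordering, and the same argument applies.

In both cases, Theorem 1 recovers the circuit's output with probability at least $2/3-o(1)$. A majority of independent runs reduces the error. ∎

### Proof of Corollary 3

Add to the doubling of $G$ two non-adjacent objects $o,o'$, each adjacent exactly to the copies of non-anchor vertices.

The support of a strict local maximizer is a clique, since $f$ is constant along $\mathbf e_i-\mathbf e_j$ for non-adjacent $i,j$ in the support. As in Lemma 1, this clique is maximal. If it had no anchor, it would contain $o$ or $o'$, and moving weight between them would leave $f$ unchanged. So every dominant set contains an anchor, and $o,o'$ are never removed.

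Conversely, a maximal clique with an anchor is a dominant set, because every outside object misses two of its members. One can be found in NC [4, 5]. Successive dominant sets thus correspond exactly to anchored peelings of $G$, and Theorem 1 applies. ∎

### Proof of Theorem 2

Unrestricted peeling reduces to the anchored problem by adding $N$ anchors adjacent to all original vertices. This raises $\kappa$ by one. We compute a peeling that uses all anchors, and truncate it if necessary.

(a) For $k=\kappa,\dots,1$, remove a maximal family of disjoint $k$-cliques that meet $Q$. This is one maximal independent set computation on at most $N^\kappa$ nodes. At stage $k$ no larger clique meets $Q$, so every removed clique is maximal.

(b) Let $\nu=\min(|Q|,|V\setminus Q|)$, and fix a parameter $D\ge2$. The case $\nu=0$ is trivial. For each anchor $a$, keep a clique $C_a$ of its neighbors. These cliques are disjoint and initially empty.

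A *move* adds to $C_a$ a vertex that is adjacent to all of $C_a\cup\{a\}$ and is either unused or taken from some $C_{a'}$ with $|C_{a'}|\le|C_a|$. Two moves are disjoint if they involve no common anchor and move different vertices. Every move increases $\sum_a|C_a|^2$, which is at most $\kappa^2\nu$.

Compute a maximal family of disjoint moves in NC. If it has more than $\nu/(3\kappa D)$ members, apply them and repeat. This happens at most $3\kappa^3D$ times.

Otherwise, let $Q'$ be the anchors involved in the family. Let $U$ consist of their cliques and the vertices that the family would move. Then $|Q'|,|U|\le\nu/D$. By maximality of the family, for $a\notin Q'$, every vertex that extends $C_a\cup\{a\}$ lies in $U$ or in a strictly larger $C_{a'}$ with $a'\notin Q'$.

Now take $k=\kappa,\dots,0$ in turn. Treat each set $C_a\cup\{a\}$ with $a\notin Q'$ and $|C_a|=k$ as a single anchor, adjacent to its common neighbors in what remains of $U$, and solve this instance recursively. The resulting cliques are maximal when they are removed, because the larger cliques $C_{a'}$ are already gone. Finally, solve recursively for $Q'$ on all remaining vertices.

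There are $\kappa+2$ recursive calls, each with parameter at most $\nu/D$. The total depth is therefore at most

$$\kappa^3D\,(\kappa+2)^{2+\log N/\log D}\operatorname{polylog}N .$$

Choosing $\log_2D=\big\lceil\sqrt{\log_2N\,\log_2(\kappa+2)}\big\rceil$ gives the stated depth. We may assume $\kappa\le N$, so the number of calls and the total work are polynomial. ∎
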